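\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Statistical Leakage Threshold of Shamir's Secret Sharing with Random Evaluation Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the statistical leakage model of Gupta and Mahdavifar, an adversary observes each of the $N$ shares of a secret through a separate channel. We determine how much of this leakage Shamir's scheme with threshold $t$ tolerates when its public evaluation points are drawn at random and no channel depends on the points of other users. The field $\F_q$ may have any characteristic.

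Suppose that $N\to\infty$, $t/N\to R$ and $\log q/\log N\to\infty$. If the channels reveal on average at most a fraction $\epsilon<R$ of a share, in mutual information, then for almost all evaluation points the whole secret is semantically secure. The adversary's advantage is at most $2^{-N(d(R\|\epsilon)-o(1))}$, where $d$ is the binary relative entropy, and erasure channels attain this exponent. Conversely, any channels that ignore the points and leak at a rate above $R$ reveal a constant fraction of the secret on average.

For fixed $N$, growing $q$, secrets chosen independently of the points, and $\epsilon\log q$ leaked bits per share, the worst-case threshold is exactly $\epsilon=(t-2)/(N-1)$. Finally, for $0<R<1$ and binary extension fields of size at least $N^{13/(R(1-R))}$, the scheme withstands the leakage of every bit through a binary symmetric channel of any fixed capacity below $R$.
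\end{abstract}

\section{Introduction}

A threshold secret sharing scheme \cite{shamir,blakley} divides a secret among $N$ users so that any $t$ of them can recover it and any $t-1$ learn nothing. Shamir's scheme is the standard construction, and it underlies much of multi-party computation and threshold cryptography. Its guarantee concerns an adversary who sees a few shares completely and the others not at all. An eavesdropper on a wireless network, or an attacker measuring a device, sees something of every share.

Gupta and Mahdavifar \cite{gm} modeled this situation by attaching an independent wiretap channel \cite{wyner} to each share. The $i$th channel reveals at most a fraction $\epsilon_i$ of its share, measured in mutual information. For a general threshold they bounded the leaked fraction of the secret by $\sum_i\epsilon_i$, which is informative only while the total leakage is less than one share. For $t=N$ in characteristic $2$ they obtained much smaller bounds for single bits of the secret. They asked for guarantees that cover the whole secret, apply to general channels, and improve exponentially with $t$.

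The best that one could hope for is security until the total leakage reaches about $t$ shares, since this is the entropy of the dealer's polynomial. In characteristic $2$, no fixed set of evaluation points comes close to this for all channels: one suitably chosen bit per share reveals a bit of the secret (Remark~\ref{rem:needed}). That attack, however, is tuned to the evaluation points, and a physical channel is not. It is therefore natural to fix the channels, draw the points at random, and then make the points public.

We prove that in this setting the best possible answer is the true one, for arbitrary channels and in every characteristic. Write $l=\log q$ for the length of a share.
\begin{itemize}
\item \textbf{Many users.} Let $t/N\to R$ and $l/\log N\to\infty$. At any average leakage rate $\epsilon<R$, almost all evaluation points give advantage at most $2^{-N(d(R\|\epsilon)-o(1))}$ for all secrets at once. This exponent is optimal. The adversary may even choose the channels after seeing the points, from a fixed family of size $2^{o(Nl)}$ (Theorem~\ref{thm:many}). Above the rate $R$, every tuple of channels that ignores the points leaks a constant fraction of the secret on average (Theorem~\ref{thm:converse}).
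\item \textbf{A fixed number of users.} Let $q\to\infty$, let user $i$ leak $\epsilon_il$ bits, and let the secret be independent of the points. The scheme is secure if $\sum_i\epsilon_i-\max_i\epsilon_i<t-2$. An explicit attack succeeds if the inequality is reversed (Theorem~\ref{thm:fixed}).
\item \textbf{Fields of polynomial size.} For $0<R<1$ and $q\ge N^{C(R)}$, the scheme remains secure for any fixed secret as long as every information density is at most $(t-2)l/N$ (Theorem~\ref{thm:poly}). As a consequence, it withstands bitwise binary symmetric leakage of any fixed capacity below $R$ over such fields (Corollary~\ref{cor:bsc}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and the security metrics. Section~\ref{sec:model} describes the leakage model and earlier work. The results are stated and proved in Section~\ref{sec:bounds}, and Section~\ref{sec:conc} lists the questions that remain.

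\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and $x^+=\max(x,0)$. We write $h$ for the binary entropy function and
\[
d(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
\]
The statistical distance between two distributions is $\SD(P,Q)=\sum_z(Q(z)-P(z))^+$. We use Hoeffding's inequality \cite{hoeffding}: if $X_1,\dots,X_N\in[0,1]$ are independent with average mean at most $y$, and $y<x\le1$, then
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\sum_iX_i\ge xN\Big]\le 2^{-Nd(x\|y)}\le e^{-2N(x-y)^2}.
\end{equation}

\subsection{Shamir's Secret Sharing Scheme}

Let $2\le t\le N<q$, and let $l=\log q$, which need not be an integer. Let $\ba=(\alpha_1,\dots,\alpha_N)$ consist of distinct nonzero elements of $\F_q$. To share $s\in\F_q$ in ShamirSS$(N,t)$, the dealer picks a uniformly random polynomial $f$ of degree less than $t$ with $f(0)=s$. User $i$ receives $U_i=f(\alpha_i)$. By Lagrange interpolation, $s=\sum_{i\le t}c_iU_i$ for coefficients $c_i$ that depend only on $\ba$.

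\subsection{Security Metrics}

Let $\bZ$ be the adversary's observation, and let $P_{s,\ba}$ be its distribution for the secret $s$ and the points $\ba$.

\begin{definition}[\cite{btv}]
For given points $\ba$, the distinguishing and mutual information security metrics are
\[
\eta_{\rm DS}(\ba)=\max_{s,s'}\SD(P_{s,\ba},P_{s',\ba}),\qquad
\eta_{\rm MIS}(\ba)=\max_{P_S}I(S;\bZ).
\]
\end{definition}

The semantic security metric satisfies $\eta_{\rm SS}\le\eta_{\rm DS}$ \cite{btv}. If $\eta_{\rm DS}\le1/2$, then also
\begin{equation}\label{eq:mis}
\eta_{\rm MIS}\le l\,\eta_{\rm DS}+h(\eta_{\rm DS}).
\end{equation}
Indeed, the distances $\delta_{\bz}=\SD(P_{S|\bZ=\bz},P_S)$ have mean at most $\eta_{\rm DS}$. Fano's inequality, applied to an optimal coupling, gives $H(S)-H(S|\bZ=\bz)\le l\delta_{\bz}+h(\delta_{\bz})$, and $h$ is concave. It therefore suffices to bound statistical distances.

\section{Statistical Leakage Model}\label{sec:model}

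\subsection{System Model}

User $i$ leaks through a channel $W_i(z|a,u)$ with a finite output alphabet. Here $u$ is the user's share and $a$ is the user's own evaluation point. The experiment has three steps.
\begin{itemize}
\item The channels $W_1,\dots,W_N$ are fixed.
\item The tuple $\ba$ is drawn uniformly among the tuples of distinct nonzero elements, and is made public.
\item The secret is shared. The adversary receives $\bZ=(Z_1,\dots,Z_N)$, where the outputs $Z_i\sim W_i(\cdot|\alpha_i,U_i)$ are independent given the points and the shares.
\end{itemize}
A channel that does not depend on $a$ is called \emph{point-independent}. A colluding user has the identity channel.

We compare this with the \emph{ideal experiment}, in which $U_1,\dots,U_N$ are independent and uniform. There $\bZ$ has the distribution
\[
Q_{\ba}(\bz)=\prod_iQ_i(z_i|\alpha_i),\qquad Q_i(z|a)=\frac1q\sum_uW_i(z|a,u).
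\]
Outputs with $Q_i(z|a)=0$ never occur and are omitted from all sums. Put
\[
\Delta_s(\ba)=\SD(P_{s,\ba},Q_{\ba}),\qquad\text{so that}\qquad \eta_{\rm DS}(\ba)\le2\max_s\Delta_s(\ba).
\]
The \emph{information density} of channel $i$ is
\[
\imath_i(a,u,z)=\log\frac{W_i(z|a,u)}{Q_i(z|a)}\le l.
\]
Its mean in the ideal experiment is $I(U_i;Z_i)$. We say that $W_i$ has \emph{leakage rate} at most $\epsilon_i$ if this mean is at most $\epsilon_il$ for every $a$. This is the constraint of \cite{gm}.

\begin{rem}\label{rem:needed}
Let $q=2^l$, and let $\mathrm{Tr}$ be the trace to $\F_2$. If the channels may depend on all of $\ba$, then the bits $\mathrm{Tr}(c_iU_i)$ reveal $\mathrm{Tr}(s)$. If $q=N+1$, then $\sum_iU_i=s$ for every $\ba$, so the point-independent bits $\mathrm{Tr}(U_i)$ reveal $\mathrm{Tr}(s)$. Some limit on the dependence on $\ba$, and some lower bound on $q$, are thus both necessary.
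\end{rem}

\subsection{Related Prior Work}

Guruswami and Wootters \cite{gw} showed that, in characteristic $2$, one bit per share can determine the entire secret. Benhamouda et al.\ \cite{bdir} began the study of prime fields, with leakage functions that may depend on all the evaluation points. Nguyen \cite{nguyen} and Sun and Wootters \cite{sw} proved resilience to one-bit leakage for thresholds slightly below $N/2$. Zhang, Wang and Kong \cite{zwk} then proved it for every threshold linear in $N$. Nguyen also handles $\Theta(\log N)$ bits per share at threshold rates above $1/2$, and almost all leakage functions of a small constant rate. In this worst-case model, an attack of Boudgoust and Simkin succeeds with $\log t+O(1)$ bits per share over any field (see \cite{nguyen}). These results are incomparable with ours: their adversary may tune the leakage to all the points, but receives far less of it.

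Random evaluation points were used by Maji et al.\ against probes of physical bits, over prime fields \cite{mnpsw} and over extension fields \cite{mnpy}. The closest result to ours is \cite{mnpswyy}. It treats families of bounded size of \emph{joint} leakage functions over prime fields, and for Shamir's scheme it requires a threshold above $N/2$. Gupta and Mahdavifar \cite{gm2} later studied linear schemes in the noisy leakage model of Prouff and Rivain. On the decoding side, Guruswami and Mosheiff \cite{gmo} showed that random puncturings of low-bias codes achieve capacity under additive noise. We know of no earlier result in which Shamir's scheme tolerates arbitrary channels up to the leakage rate $t/N$.

Our proofs use several standard ideas. Truncating the information density and computing a second moment is the usual route to channel resolvability \cite{hv,hayashi}. That route requires pairwise independent codewords, which Shamir's scheme does not provide. We replace pairwise independence by a moment bound in the style of \cite{br} and a Johnson-type bound \cite{johnson}. Discarding pairs of large overlap from a second moment, as in Theorem~\ref{thm:poly}, is familiar from planted inference problems (see, e.g., \cite{fp}).

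\section{Bounds on Security}\label{sec:bounds}

After averaging over the evaluation points, the second moment of the likelihood ratio becomes the expectation of a product of $N$ factors. The $i$th factor measures how well two polynomials agree when seen through $W_i$. We first prove two estimates for such agreements, one for moderate values and one for large values. Together they give a bound for all parameters, from which the thresholds follow. The last subsection treats fields of polynomial size.

\subsection{Weighted Agreement of Polynomials}\label{sec:agree}

Let $M=\lfloor(q-1)/N\rfloor$. We can draw $\ba$ in two stages. First choose disjoint sets $\Omega_1,\dots,\Omega_N\subset\F_q\setminus\{0\}$ of size $M$ uniformly at random. Then choose the points $\alpha_i\in\Omega_i$ uniformly and independently. To bound an expectation over $\ba$, it suffices to bound it for every fixed choice of the sets. We fix such a choice in the proofs of Proposition~\ref{prop:core} and Theorem~\ref{thm:poly}.

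Let $\mathcal F$ be the set of polynomials of degree less than $t$ with $f(0)=s$, and let $k=t-1$. We use only two properties of $\mathcal F$.
\begin{itemize}
\item[(P1)] $|\mathcal F|=q^k$. The values of a uniform $f\in\mathcal F$ at any $k$ or fewer points of $\bigcup_i\Omega_i$ are independent and uniform.
\item[(P2)] Two distinct members of $\mathcal F$ agree on at most $k$ points of $\bigcup_i\Omega_i$.
\end{itemize}
If we condition on the points and shares of $t'<t$ users, then both properties hold on the remaining sets $\Omega_i$, with $k=t-1-t'$. Assume that $k\ge2$, and put
\[
p=2\lfloor k/2\rfloor\ge k-1,\qquad \kappa=2N^2.
\]
Since $q\le N(M+1)\le2NM$, we have $kq/M\le\kappa$.

For $1\le L\le q$, an \emph{$L$-weight} on $\Omega_i$ is a function $w:\Omega_i\times\F_q\to[0,L]$ such that $\E_uw(a,u)\le1$ for every $a$, where $u$ is uniform. Define its \emph{agreement} with $f$, the mean agreement, and their difference by
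\[
A(f)=\frac1M\sum_{a\in\Omega_i}w(a,f(a)),\qquad
\bar A=\E_fA(f)\in[0,1],\qquad Y=A-\bar A.
\]
Suppose that we have one weight on each $\Omega_i$, and write $Y_T=\prod_{i\in T}Y_i$. Since the sets $\Omega_i$ are disjoint, (P1) gives
\begin{equation}\label{eq:vanish}
\E_fY_T=0\qquad\text{whenever }1\le|T|\le k.
\end{equation}

\begin{lem}\label{lem:moment}
For every $L$-weight, $(\E_f|Y|^p)^{1/p}\le\kappa\sqrt{L/q}$.
\end{lem}

\begin{proof}
Let $X_a=w(a,f(a))-\E_uw(a,u)$, so that $MY=\sum_aX_a$. These variables are centered and $p$-wise independent. They satisfy $|X_a|\le L$ and $\E X_a^2\le L$, and hence $\E|X_a|^m\le L^{m-1}$ for $m\ge2$.

Expand $(\sum_aX_a)^p$. A term in which some point occurs exactly once has mean zero. Any other term involves $j\le p/2$ distinct points and has mean at most $L^{p-j}$. There are at most $M^jj^p/j!$ terms with $j$ distinct points. As $M,L\le q$, we have $M^jL^{p-j}\le(qL)^{p/2}$. Therefore
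\[
\E(MY)^p\le(qL)^{p/2}\sum_{j=1}^{p/2}\frac{j^p}{j!}\le p^p(qL)^{p/2}.
\]
The lemma follows because $p$ is even and $pq/M\le\kappa$.
\end{proof}

\begin{lem}\label{lem:johnson}
For every $L$-weight, at most $q/\kappa$ polynomials $f\in\mathcal F$ satisfy $|Y(f)|>\kappa\sqrt L$.
\end{lem}

\begin{proof}
Since $Y\ge-1$, each such polynomial has $A(f)>\kappa\sqrt L$. Suppose that there are $m\ge1$ of them, and let $c(a,u)$ count those with $f(a)=u$. By (P2), $\sum_{a,u}c(a,u)^2\le mM+m^2k$. Also $\sum_{a,u}w(a,u)^2\le MqL$. By Cauchy--Schwarz,
\[
m^2\kappa^2L\le\Big(\frac1M\sum_{a,u}w(a,u)c(a,u)\Big)^2
\le\frac{qL}{M}(mM+m^2k)\le L(mq+m^2\kappa).
\]
Thus $m\le q/(\kappa^2-\kappa)\le q/\kappa$.
\end{proof}

The scales in the two lemmas differ by the factor $\sqrt q$, whatever the value of $L$. In the next proof this factor is gained $p$ times.

\subsection{Shamir's Scheme with General Channels}

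We first treat parts of channels on which the information density is bounded. One user, indexed by $j$, is exempt from the bound.

\begin{prop}\label{prop:core}
Let $t\ge3$, and fix $s\in\F_q$ and a user $j$. For each $i$, let $V_i(z|a,u)$ satisfy $0\le V_i\le W_i$. For $i\ne j$, suppose also that $V_i(z|a,u)\le L_iQ_i(z|a)$, where $1\le L_i\le q$. Put $\Lambda=\prod_{i\ne j}L_i$ and
\[
\nu_{\ba}(\bz)=\E_f\prod_iV_i(z_i|\alpha_i,f(\alpha_i))-\prod_i\E_uV_i(z_i|\alpha_i,u).
\]
Then
\[
\E_{\ba}\|\nu_{\ba}\|_1\le2(2N)^N\big(\Lambda/q^{t-2}\big)^{1/4}.
\]
\end{prop}

\begin{proof}
Let $k=t-1$ and $x=\Lambda/q^{k-1}$. Since $\|\nu_{\ba}\|_1\le2$, we may assume that $x\le1$. A substochastic kernel does not increase the $\ell_1$ norm. We may therefore replace $V_j$ and $W_j$ by the identity channel, and $Q_j$ by the uniform distribution.

Define
\begin{equation}\label{eq:kernel}
K_i(a;u,u')=\sum_z\frac{V_i(z|a,u)\,V_i(z|a,u')}{Q_i(z|a)}.
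\end{equation}
For $i\neq j$ we have $0\le K_i\le L_i$. Since $\E_uV_i\le Q_i$, we also have $\E_uK_i(a;u,u')\le1$. For the exempt user, $K_j(a;u,u')=q\one[u=u']$.

For a tuple $\mathbf w$ of weights, one on each $\Omega_i$, put
\[
D(\mathbf w)=\E_{\ba}\Big[\E_f\prod_iw_i(\alpha_i,f(\alpha_i))-\prod_i\E_uw_i(\alpha_i,u)\Big]
=\E_f\prod_iA_i(f)-\prod_i\bar A_i.
\]
The second equality holds because the points are independent. Apply Cauchy--Schwarz, and then expand one of the two factors $\nu_{\ba}$. This gives
\begin{equation}\label{eq:cs}
\big(\E_{\ba}\|\nu_{\ba}\|_1\big)^2
\le\E_{\ba}\sum_{\bz}\frac{\nu_{\ba}(\bz)^2}{Q_{\ba}(\bz)}
=\E_{f'}D(\mathbf w^{f'})-D(\mathbf w^{*}),
\end{equation}
where $f'$ is uniform in $\mathcal F$ and
\[
w_i^{f'}(a,u)=K_i(a;u,f'(a)),\qquad w_i^{*}(a,u)=\E_{u'}K_i(a;u,u').
\]
In each of these tuples, $w_i$ is an $L_i$-weight for $i\ne j$. For $\mathbf w^{f'}$, property (P2) gives $|Y_j(f)|\le\kappa$ when $f\ne f'$, while $|Y_j(f')|\le q$. For $\mathbf w^*$ we have $Y_j=0$, so the same bounds hold with an arbitrary $f'$.

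Fix one of these tuples. Expanding $\prod_i(\bar A_i+Y_i)$ and using \eqref{eq:vanish}, we get
\begin{equation}\label{eq:expand}
|D(\mathbf w)|\le\sum_{|T|>k}\E_f|Y_T|.
\end{equation}
Let $\mathcal E$ consist of $f'$ and of all $f$ such that $|Y_i(f)|>\kappa\sqrt{L_i}$ for some $i\ne j$. Fix $T$ with $|T|>k$.

By Lemma~\ref{lem:johnson}, $\mathcal E$ has at most $(N-1)q/\kappa$ members other than $f'$. Since $|Y_i|\le L_i$ for $i\ne j$,
\[
\E_f\big[|Y_T|\one_{\mathcal E}\big]\le q^{-k}\Lambda\Big(q+\frac{(N-1)q}{\kappa}\,\kappa\Big)=Nx.
\]
Outside $\mathcal E$, choose $p$ indices in $T\setminus\{j\}$. Bound each of the other factors by $\kappa\sqrt{L_i}$, or by $\kappa$ if $i=j$. Apply H\"older's inequality and Lemma~\ref{lem:moment} to the $p$ chosen factors. This gives
\[
\E_f\big[|Y_T|\one_{\mathcal E^c}\big]\le\kappa^N\sqrt\Lambda\,q^{-p/2}\le\kappa^N\sqrt x.
\]
By \eqref{eq:expand}, $|D(\mathbf w)|\le2^N(N+\kappa^N)\sqrt x\le2(2N)^{2N}\sqrt x$. Substituting in \eqref{eq:cs} completes the proof.
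\end{proof}

For a vector $\mathbf y\in\mathbb R^N$, let
\[
\sigma(\mathbf y)=\sum_iy_i-\max_iy_i=\min_j\sum_{i\ne j}y_i.
\]
This function is nondecreasing in each coordinate. Let $\boldsymbol\imath^+$ be the random vector with entries $\imath_i(\alpha_i,U_i,Z_i)^+$. Given $\ba$, these entries are independent in the ideal experiment.

\begin{thm}\label{thm:oneshot}
Let $3\le t\le N<q$. For any channels, any $s\in\F_q$ and any real $\tau$, there is a function $\mathcal R_s(\ba)\ge0$ such that
\[
\Delta_s(\ba)\le\Pr_{\rm ideal}\big[\sigma(\boldsymbol\imath^+)>\tau\,\big|\,\ba\big]+\mathcal R_s(\ba)
\]
for every $\ba$, and
\[
\E_{\ba}\mathcal R_s(\ba)\le(6Nl)^N\,2^{-((t-2)l-\tau)/4}.
\]
\end{thm}

\begin{proof}
Write $W_i=\sum_mV_i^m$, where $V_i^m$ is the restriction of $W_i$ to the triples $(a,u,z)$ with $\lceil\imath_i^+\rceil=m$. There are at most $l+2\le2l$ levels $m$, and $V_i^m\le\min(2^m,q)\,Q_i$.

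Multiplying out gives decompositions $P_{s,\ba}=\sum_{\mathbf m}P^{\mathbf m}$ and $Q_{\ba}=\sum_{\mathbf m}Q^{\mathbf m}$ into nonnegative measures, indexed by vectors of levels. Call $\mathbf m$ \emph{light} if $\sigma(\mathbf m)\le\tau+N$. Then
\[
\Delta_s(\ba)\le\sum_{\mathbf m\text{ not light}}\|Q^{\mathbf m}\|_1
+\sum_{\mathbf m\text{ light}}\|P^{\mathbf m}-Q^{\mathbf m}\|_1.
\]
The first sum is the ideal probability that the vector of levels is not light. This event implies $\sigma(\boldsymbol\imath^+)>\tau$.

Let $\mathcal R_s$ be the second sum. To each of its terms apply Proposition~\ref{prop:core}, with $j$ an index of a largest level. Then $\Lambda\le2^{\tau+N}$, so
\[
\E_{\ba}\mathcal R_s\le(2l)^N\cdot2(2N)^N\,2^{N/4}\,2^{-((t-2)l-\tau)/4}.
\]
Finally, $2\cdot2^{N/4}\le(3/2)^N$ for $N\ge3$.
\end{proof}

\subsection{The Threshold for Many Users}

\begin{thm}\label{thm:many}
Fix $0<\epsilon<R\le1$. Let $N\to\infty$, with $t/N\to R$ and $l/\log N\to\infty$. Let $\mathcal W$ be a family of at most $2^{o(Nl)}$ tuples of channels, fixed before $\ba$ is drawn. Suppose that each tuple has leakage rates with $\sum_i\epsilon_i\le\epsilon N$. Then, with probability $1-2^{-\omega(N)}$ over $\ba$, every tuple in $\mathcal W$ satisfies
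\[
\max\{\eta_{\rm SS},\ \eta_{\rm DS},\ \eta_{\rm MIS}/l\}\le2^{-N(d(R\|\epsilon)-o(1))}.
\]
There are channels of leakage rate $\epsilon$ for which $\eta_{\rm DS}$ and $\eta_{\rm MIS}/l$ equal $2^{-N(d(R\|\epsilon)+o(1))}$ for every $\ba$.
\end{thm}

\begin{proof}
Put
\[
\gamma=\frac{8}{Nl}\log\big(q\,|\mathcal W|\,(6Nl)^N\big).
\]
The hypotheses give $\gamma\to0$ and $\gamma l\to\infty$. Apply Theorem~\ref{thm:oneshot} with $\tau=(t-2-\gamma N)l$. The sum of the remainders $\mathcal R_s$, over all secrets and all tuples in $\mathcal W$, has expectation at most
\[
q\,|\mathcal W|\,(6Nl)^Nq^{-\gamma N/4}=q^{-\gamma N/8}.
\]
By Markov's inequality, this sum is at most $q^{-\gamma N/16}=2^{-\omega(N)}$, except with probability at most $q^{-\gamma N/16}$.

Since $y\log(1/y)\le1$ on $[0,1]$, the negative part of an information density has mean at most $1$. Thus, for every $\ba$, the independent variables $\imath_i^+/l\in[0,1]$ have average mean at most $\epsilon+1/l$. By \eqref{eq:hoeffding}, for large $N$,
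\[
\Pr_{\rm ideal}\big[\sigma(\boldsymbol\imath^+)>\tau\,\big|\,\ba\big]
\le2^{-Nd\left(\frac{t-2}{N}-\gamma\,\big\|\,\epsilon+\frac1l\right)}
=2^{-N(d(R\|\epsilon)-o(1))}.
\]
This bounds $\eta_{\rm DS}$, and hence $\eta_{\rm SS}$. The bound on $\eta_{\rm MIS}$ follows from \eqref{eq:mis}.

For the last claim, let each share be revealed with probability $\epsilon$ and erased otherwise. The adversary learns the secret if at least $t$ shares are revealed, and learns nothing otherwise. Both metrics therefore equal $\Pr[\mathrm{Bin}(N,\epsilon)\ge t]=2^{-N(d(R\|\epsilon)+o(1))}$.
\end{proof}

\begin{rem}
The family $\mathcal W$ lets the adversary make choices after seeing the points. For example, the adversary may choose which users collude, since there are only $2^N$ possibilities. Each colluding user is charged $\epsilon_i=1$. The adversary may also choose one leakage function, applied to all honest shares, among all functions computed by Boolean circuits with a given budget of $o(Nl/\log(Nl))$ gates and input or output wires.
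\end{rem}

The rate $R$ is more than a worst-case threshold. The next theorem shows that every point-independent choice of channels becomes harmful above it.

\begin{thm}\label{thm:converse}
Let $S$ be uniform. Let the channels be point-independent, with $\sum_iI(U_i;Z_i)=\epsilon Nl$. Then
\[
I(S;\bZ\mid\ba)\ge(\epsilon-t/N)\,l.
\]
\end{thm}

\begin{proof}
Here $f$ is uniform among all polynomials of degree less than $t$, and each $Z_i$ on its own is independent of $\ba$. By the chain rule and data processing,
\[
tl\ge I(f;\bZ\mid\ba)=\sum_iI(U_i;Z_i)-\sum_iI(Z_i;Z_{<i}\mid\ba)
\ge\epsilon Nl-\sum_iI(U_i;Z_{<i}\mid\ba).
\]
Fix $i$. The polynomial $f(x+\alpha_i)$ is uniform and independent of $\ba$. Its value at $0$ is $U_i$. Its values at the points $\alpha_m-\alpha_i$, $m<i$, are the shares $U_m$. These points form a uniformly random tuple of distinct nonzero elements. Hence
\[
I(U_i;Z_{<i}\mid\ba)=I(S;Z_{<i}\mid\ba)\le I(S;\bZ\mid\ba),
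\]
and the theorem follows.
\end{proof}

\subsection{The Threshold for a Fixed Number of Users}

Given the secret, the dealer uses $t-1$ random field elements. One might therefore expect security whenever the total leakage is less than $t-1$ shares. The exact region is smaller.

\begin{thm}\label{thm:fixed}
Fix $2\le t\le N$ and $\boldsymbol\epsilon\in[0,1]^N$. Let $q\to\infty$, and consider channels such that $W_i$ has at most $q^{\epsilon_i}$ outputs.
\begin{enumerate}
\item If $\sigma(\boldsymbol\epsilon)<t-2$, then $\E_{\ba}\Delta_s(\ba)\le q^{-\Omega(1)}$, uniformly over the channels and over $s\in\F_q$.
\item If $\sigma(\boldsymbol\epsilon)>t-2$, then there are deterministic point-independent channels and a secret $s$ such that $\E_{\ba}\SD(P_{0,\ba},P_{s,\ba})\to1$.
\end{enumerate}
In particular, for equal rates the threshold is $(t-2)/(N-1)$.
\end{thm}

\begin{proof}
1) The hypothesis forces $t\ge3$. Choose $\gamma>0$ with $\sigma(\boldsymbol\epsilon)+N\gamma\le t-2$, and put $\tau=(t-2-\gamma)l$. If $\imath_i>(\epsilon_i+\gamma)l$, then $Q_i(Z_i|\alpha_i)<q^{-\epsilon_i-\gamma}$. This has ideal probability at most $q^{-\gamma}$. If it happens for no $i$, then $\sigma(\boldsymbol\imath^+)\le\tau$. Theorem~\ref{thm:oneshot} gives
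\[
\E_{\ba}\Delta_s(\ba)\le Nq^{-\gamma}+(6Nl)^Nq^{-\gamma/4}.
\]

2) After scaling $\boldsymbol\epsilon$ down, we may assume that $t-2<\sigma(\boldsymbol\epsilon)<t-1$. Let $L_i=\lfloor q^{\epsilon_i}\rfloor$, and let $g$ generate the multiplicative group of $\F_q$. User $i$ leaks the leading part of the discrete logarithm of the share:
\[
\phi_i(g^e)=\Big\lfloor\frac{L_ie}{q-1}\Big\rfloor\quad(0\le e<q-1),\qquad\phi_i(0)=0.
\]
Let $\mathcal Z_{\ba}$ be the support of $P_{0,\ba}$. The polynomials with $f(0)=0$ fall into at most $2q^{t-2}$ orbits under multiplication by $g$. Along one orbit, the output of user $i$ changes at most $L_i$ times. Hence $|\mathcal Z_{\ba}|\le2q^{t-2}\sum_iL_i$. Each value of $\phi_i$ has at most $3q/L_i$ preimages, so for every $\ba$,
\[
Q_{\ba}(\mathcal Z_{\ba})\le2N3^Nq^{t-2}\,\frac{\max_iL_i}{\prod_iL_i}
=O\big(q^{t-2-\sigma(\boldsymbol\epsilon)}\big)\to0.
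\]

Now let $\bar P_{\ba}=\E_sP_{s,\ba}$, with $s$ uniform. We claim that $\E_{\ba}\SD(\bar P_{\ba},Q_{\ba})\to0$. If $t=N$, then $\bar P_{\ba}=Q_{\ba}$. If $t<N$, then $xf(x)$ is the dealer's polynomial for the secret $0$ in ShamirSS$(N,t+1)$, and $\bar P_{\ba}$ is the distribution of its leakage through the channels $(a,u)\mapsto\phi_i(u/a)$. These channels have the same ideal distribution $Q_{\ba}$. As $\sigma(\boldsymbol\epsilon)<t-1$, part 1 proves the claim.

It follows that $\E_s\E_{\ba}P_{s,\ba}(\mathcal Z_{\ba})\to0$. For each $q$, choose an $s$ for which the inner expectation is at most its average. Since $P_{0,\ba}(\mathcal Z_{\ba})=1$, this proves part 2.
\end{proof}

\begin{rem}
Part 1 extends to $m$ secrets that are shared independently with the same points, when user $i$ leaks $\epsilon_il$ bits computed jointly from all $m$ of that user's shares. Replace the sharings by uniform values one at a time. At each step, fix the other polynomials. Their values at $\alpha_i$ are functions of $\alpha_i$, and the values already replaced are private randomness of the channel. So part 1 applies at each step, and the error is multiplied by at most $m$. This covers leakage from local computations on shares, such as their products.
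\end{rem}

\subsection{Fields of Polynomial Size}

Theorem~\ref{thm:oneshot} loses $O(\log(Nl))$ bits per share, which is a constant fraction of a share when $q$ is a fixed power of $N$. For channels of bounded information density we can remove this loss. In place of Lemma~\ref{lem:johnson}, we use the fact that two polynomials drawn from the adversary's posterior rarely have a large agreement.

\begin{thm}\label{thm:poly}
Let a fixed set of $t'$ users collude. Put $n=N-t'$ and $k=t-1-t'$, assume that $k\ge2$, and let
\[
\beta=\frac{(n-k)(k-1)}{2n^2}.
\]
Suppose that $q\ge(2N)^{6/\beta}$. Suppose also that, for some integer $1\le r\le k$, every honest user has information density at most $(k-r)l/n$ everywhere. Then, for every $s$,
\[
\E_{\ba}\Delta_s(\ba)\le\sqrt{5N}\,q^{-\beta r/6}\le\sqrt{5N}\,(2N)^{-r}.
\]
\end{thm}

\begin{proof}
The shares of the colluding users are independent and uniform in both experiments. Condition on these shares and their points, and number the honest users $1,\dots,n$. We are then in the setting of Section~\ref{sec:agree}. Put
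\[
L=q^{(k-r)/n},\qquad \theta=q^{\beta/3}\ge2\kappa,\qquad\lambda=\kappa\theta.
\]
Define $K_i$ by \eqref{eq:kernel} with $V_i=W_i$. Then $0\le K_i\le L$, and for each $a$ the matrix $K_i(a;\cdot,\cdot)/q$ is doubly stochastic. Let
\[
A_i(f,f')=\frac1M\sum_{a\in\Omega_i}K_i(a;f(a),f'(a)),\qquad Y_i=A_i-1.
\]
For fixed $f'$, this is the agreement of an $L$-weight, and its mean is $1$. Call the pair $(f,f')$ \emph{good} if $A_i(f,f')\le\lambda$ for all $i$, and \emph{bad} otherwise.

Let $\E_0$ denote expectation over $(\ba,\bz)$ in the ideal experiment. The likelihood ratio of the two experiments and the posterior of $f$ are
\[
\rho=\E_f\prod_i\frac{W_i(z_i|\alpha_i,f(\alpha_i))}{Q_i(z_i|\alpha_i)},\qquad
\mu(f)=\frac{1}{\rho q^k}\prod_i\frac{W_i(z_i|\alpha_i,f(\alpha_i))}{Q_i(z_i|\alpha_i)}.
\]
When $\rho=0$, let $\mu$ be arbitrary. We have $\E_0\rho=1$ and $\rho\max_f\mu(f)\le L^nq^{-k}=q^{-r}$. Let $b=b(\ba,\bz)$ be the probability that two independent samples from $\mu$ form a bad pair.

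\emph{Bad pairs.} Fix $i$. For $\mathbf a\in\Omega_i^r$, let $\pi_{\mathbf a}$ be the distribution of $(f(a_1),\dots,f(a_r))$ under $\mu$, viewed as a vector. A doubly stochastic matrix has operator norm at most $1$. Hence, with $\mathbf a$ uniform,
\[
\E_{f,f'\sim\mu}A_i^r
=\E_{\mathbf a}\,\pi_{\mathbf a}^{\top}\Big(\bigotimes_{m=1}^rK_i(a_m;\cdot,\cdot)\Big)\pi_{\mathbf a}
\le q^r\,\E_{\mathbf a}\|\pi_{\mathbf a}\|_2^2.
\]
The last expectation is the probability that $f$ and $f'$ agree at $r$ independent points of $\Omega_i$. By (P2), it is at most $\max_f\mu(f)+(k/M)^r$. Markov's inequality and a union bound over $i$ give
\begin{equation}\label{eq:bad}
\E_0[\rho b]\le n\lambda^{-r}(1+\kappa^r)\le2n\theta^{-r}.
\end{equation}

\emph{Good pairs.} Whether a pair is good does not depend on $\ba$. So, with $f,f'$ now independent and uniform in $\mathcal F$,
\[
\E_0[\rho^2(1-b)]=\E_{f,f'}\Big[\one_{\rm good}\prod_iA_i\Big]=\sum_T\E[\one_{\rm good}Y_T].
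\]
Let $\xi=\kappa\sqrt{L/q}$. Lemma~\ref{lem:moment} gives $\E|Y_i|^p\le\xi^p$. As $\lambda\ge2$, it follows that $\Pr[\text{bad}]\le n\xi^p$. The term $T=\emptyset$ is at most $1$. If $1\le|T|<p$, then \eqref{eq:vanish} and H\"older's inequality give
\[
|\E[\one_{\rm good}Y_T]|=|\E[\one_{\rm bad}Y_T]|\le\xi^{|T|}(n\xi^p)^{1-|T|/p}\le n\xi^p.
\]
If $|T|\ge p$, bound all but $p$ of the factors by $\lambda$. H\"older's inequality then bounds the term by $\lambda^{n-p}\xi^p$.

Now $2\lambda\le\theta^2$, and $(L/q)^{p/2}\le q^{-(n-k)(k-1)/(2n)}=\theta^{-3n}$. Summing over $T$,
\begin{equation}\label{eq:good}
\E_0[\rho^2(1-b)]\le1+n(2\lambda)^n(L/q)^{p/2}\le1+n\theta^{-n}.
\end{equation}

\emph{Conclusion.} Let $\rho'=\rho(1-b)$. Then $\rho'\le\rho$ and $\rho'^2\le\rho^2(1-b)$. By \eqref{eq:bad} and \eqref{eq:good},
\[
\E_0(\rho'-1)^2\le n\theta^{-n}+2\E_0[\rho b]\le5n\theta^{-r}.
\]
The expected statistical distance is $\E_0(1-\rho)^+\le\E_0|1-\rho'|\le\sqrt{5n}\,\theta^{-r/2}$.
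\end{proof}

With no collusion and $t/N\to R\in(0,1)$, we have $\beta\to R(1-R)/2$. Taking $r=1$ shows that the distance tends to zero even when every share leaks at rate $(t-2)/N$, over fields whose size is a fixed power of $N$. The hypothesis on the density holds for every function with at most $q^{(k-r)/n}$ equally likely values, and in particular for linear maps of that output size. We finish with the channel analyzed in \cite{gm}.

\begin{cor}\label{cor:bsc}
Let $q=2^l$. Suppose that each share is written in a fixed basis over $\F_2$, and that every bit leaks through an independent binary symmetric channel with a fixed crossover probability $\delta\in(0,1/2)$. Let $N\to\infty$ and $t/N\to R$, with $1-h(\delta)<R<1$ and $q\ge N^{13/(R(1-R))}$. Then
\[
\E_{\ba}\,\eta_{\rm DS}(\ba)\le2^{-\Omega(Nl)}.
\]
\end{cor}

\begin{proof}
Fix a small $\gamma\in(0,\delta)$. Let $B$ be the set of users for whom fewer than $(\delta-\gamma)l$ bits are flipped. This set is independent of the points and the shares. By \eqref{eq:hoeffding} and a union bound, $\Pr[|B|>\gamma N]\le2^Ne^{-2\gamma^3Nl}$.

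Give the adversary $B$ and the shares of its members, and condition on a value of $B$ with $|B|\le\gamma N$. Every other user still leaks through independent additive noise. For large $l$, each value of this noise has probability at most $2\delta^{(\delta-\gamma)l}(1-\delta)^{(1-\delta+\gamma)l}$. The information density is therefore at most
\[
1+l\Big(1-h(\delta)+\gamma\log\frac{1-\delta}{\delta}\Big)\le(R-3\gamma)l,
\]
provided that $\gamma$ is small and $N$ is large.

Apply Theorem~\ref{thm:poly} with $t'=|B|$ and $r=\lceil\gamma N\rceil$. For large $N$ we have $(k-r)/n\ge R-3\gamma$ and $\beta\ge(1-R)(R-2\gamma)/2$, so its hypotheses hold when $\gamma$ is small. It gives $\E_{\ba}\Delta_s\le q^{-\Omega(N)}$ for each $s$. Sum over the $q$ secrets and average over $B$.
\end{proof}

If instead $1-h(\delta)>R$, then Theorem~\ref{thm:converse} shows that a constant fraction of the secret leaks on average. The threshold in Corollary~\ref{cor:bsc} is therefore exact.

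\section{Conclusion}\label{sec:conc}

With random evaluation points over a large field, Shamir's scheme tolerates independent leakage from all its shares up to the information-theoretic limit, provided that the channels are not tuned to the points of other users. For many users and superpolynomial fields, the critical leakage rate is $t/N$, and erasure channels have the worst exponent among all channels of a given rate. For a fixed number of users and fixed secrets, the critical rate of bounded leakage is $(t-2)/(N-1)$.

Several questions remain open. Remark~\ref{rem:needed} shows that $q=N+1$ is too small in characteristic $2$, and we do not know whether $q/N\to\infty$ is enough. Our proofs use that the channels are fixed in advance and act separately, so they do not cover interactive or joint leakage. In Theorem~\ref{thm:fixed}, the exact threshold for secrets chosen after the points is not determined. Finally, it would be useful to have an efficient deterministic construction of good evaluation points for a given channel.

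\end{document}
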